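# A Short Regret Proof for Contextual Combinatorial Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Li, Wang, Zhang and Chen (2016), the regret bound of C³-UCB for general reward functions. The proof constructs no confidence set and conditions on no good event. It bounds the regret of a round, on every sample path, by the exploration bonus plus the amount by which the estimation error overshoots the algorithm's radius. One Gaussian integral controls the overshoot, and one telescoping sum controls the bonus. The resulting bound is stronger than the original: the factor $1/p^*$, where $p^*$ is the smallest probability of observing a whole list, becomes $1/\sqrt{p^*}$, and the additive term disappears.

## 1. Introduction

In a stochastic bandit problem, an agent learns the value of its actions only by playing them. An upper confidence bound (UCB) algorithm adds a bonus to each estimate and plays the action that then looks best. Such an algorithm is usually analyzed in two stages. One shows that with high probability all the inflated estimates are optimistic at all times, and then bounds the regret separately on this good event and on its complement.

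Li et al. (2016) applied this plan to *contextual combinatorial cascading bandits*, in which an action is a list of items and only a random prefix of the list is observed. Their Theorem 4.3 bounds the regret of the algorithm C³-UCB for every monotone Lipschitz reward function. Its proof passes through eight lemmas. The deepest of them is the time-uniform confidence ellipsoid of Abbasi-Yadkori et al. (2011), which is quoted there without proof.

In this paper we prove the theorem from three short lemmas and quote no concentration or bandit result. First, we do not require the estimates to be optimistic. Any shortfall is charged to a single nonnegative random variable, the *overshoot*. Second, we need only the mean of the overshoot at a fixed time. It follows from integrating the exponential of the algorithm's own ridge loss, with no maximal inequality and no separation of noise from regularization bias. Finally, we account for partial observation inside the growth of the log-determinant, before any square root is taken. This merges two steps of the original proof and improves the dependence on $p^*$.

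Section 2 reviews earlier work and credits the ideas we use. Section 3 fixes the model, Section 4 states the algorithm and the theorem, and Section 5 concludes. The complete proof is in Appendix A.

## 2. Related Work

Table 1 compares our argument with the closest analyses known to us.

| | covers cascading feedback | needs time-uniform concentration | separates noise and bias | argues on a good event |
|---|---|---|---|---|
| Abbasi-Yadkori et al. (2011) | no | yes | yes | yes |
| Li et al. (2016) | yes | yes (imported) | yes (imported) | yes |
| Flynn et al. (2023) | no | yes | no | yes |
| This paper | yes | no | no | no |

*Table 1. Ingredients of the regret proofs.*

Abbasi-Yadkori et al. (2011) obtained their ellipsoid by the method of mixtures (Robbins & Siegmund, 1970; de la Peña et al., 2004) and a stopping argument. Flynn et al. (2023) and Kirschner et al. (2025) mix likelihood ratios instead, which absorbs the regularization bias, and then apply Ville's inequality. The integral in our Lemma A.2 is the fixed-time form of their computation and is not new. We use it to bound a mean instead of building a confidence sequence.

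Charging squared widths to a log-determinant is also standard (Dani et al., 2008; Abbasi-Yadkori et al., 2011). For several observations per round it appears in Qin et al. (2014), whose argument was corrected by Oetomo et al. (2019), and in Li et al. (2016). Our Lemma A.3 re-proves the determinant inequality used in the last two papers.

Liu et al. (2023) also exchange observation probabilities for actual observations under the expectation. They remove $1/p^*$ under the stronger, probability-modulated smoothness condition of Wang & Chen (2017). They also obtain a square-root dependence for a different, variance-adaptive algorithm under a variance-modulated condition. We keep the algorithm and the Lipschitz condition of Li et al. (2016).

The idea of paying for a lack of optimism in expectation comes from the analysis of MOSS (Audibert & Bubeck, 2009; see Lattimore & Szepesvári, 2020, Chapter 9). A similar regret decomposition is used by Russo & Van Roy (2014). Ben Yahmed et al. (2026) dispense with optimism on curved action sets, but still work on the usual confidence event. Our contribution is the reduction of the cascading theorem to the mean overshoot, together with the short proof and sharper bound that result.

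## 3. Problem Formulation

The model is that of Li et al. (2016). Let $E$ be a finite set of base arms. An action is a list $A=(a_1,\dots,a_{|A|})$ of at most $K$ distinct arms, and $\mathcal S$ is the set of feasible actions. Position $k$ has a discount $\gamma_k\in[0,1]$, and $C_\gamma=\sum_{k=1}^K\gamma_k^2$. We write $\|x\|_V=\sqrt{x^\top Vx}$ and $y^+=\max\{y,0\}$.

In round $t\le n$ the agent sees contexts $x_{t,a}\in\mathbb R^d$ with $\|x_{t,a}\|_2\le1$ and plays $A_t=(a_1^t,\dots,a^t_{|A_t|})\in\mathcal S$. The history $\mathcal H_t$ contains the earlier rounds, the current contexts and any randomness used to choose $A_t$. Given $\mathcal H_t$, the arms have independent weights $W_t(a)$ with means $w_t(a)=\theta_*^\top x_{t,a}\in[0,1]$, where $\|\theta_*\|_2\le1$. The weights are $R$-sub-Gaussian:

$$\mathbb E\big[e^{u(W_t(a)-w_t(a))}\mid\mathcal H_t\big]\le e^{u^2R^2/2}\qquad(u\in\mathbb R).\tag{1}$$

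The user examines the list in order and stops at position $O_t$, and the agent sees the first $O_t$ weights. As for any stopping criterion, the event $\{O_t\ge k\}$ depends only on $\mathcal H_t$, the weights in positions before $k$, and possibly on randomness independent of the weights. Let $p^*>0$ be the smallest probability, over rounds and feasible actions, that the whole list is observed. Thus $\mathbb P(O_t=|A_t|\mid\mathcal H_t)\ge p^*$.

The expected reward of $A$ is $f(A,w_t)$, where $f:\mathcal S\times[0,1]^E\to\mathbb R$ has two properties.

**Monotonicity.** If $w\le w'$ coordinatewise, then $f(A,w)\le f(A,w')$.

**Lipschitz continuity.** $|f(A,w)-f(A,w')|\le B\sum_{k=1}^{|A|}\gamma_k|w(a_k)-w'(a_k)|$.

For some $\alpha\in(0,1]$, an oracle maps each $w\in[0,1]^E$ to an action $\mathcal O_{\mathcal S}(w)$ with $f(\mathcal O_{\mathcal S}(w),w)\ge\alpha\max_{A\in\mathcal S}f(A,w)$. Let $A_t^*$ maximize $f(\cdot,w_t)$. The $\alpha$-regret is

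$$R^\alpha(n)=\mathbb E\sum_{t=1}^n r_t,\qquad r_t=\alpha f(A_t^*,w_t)-f(A_t,w_t).$$

## 4. Algorithms and Results

### 4.1. Algorithm

Fix $\lambda>0$ with $\lambda\ge C_\gamma$. After round $t$, the estimate $\hat\theta_t$ is the minimizer of the ridge loss

$$J_t(\theta)=\lambda\|\theta\|_2^2+\sum_{s\le t}\sum_{k\le O_s}\gamma_k^2\big(W_s(a_k^s)-\theta^\top x_{s,a_k^s}\big)^2 .$$

Expanding this quadratic around its minimum gives

$$J_t(\theta)=J_t(\hat\theta_t)+\|\theta-\hat\theta_t\|_{V_t}^2,\qquad V_t=\lambda I+\sum_{s\le t}\sum_{k\le O_s}\gamma_k^2\,x_{s,a_k^s}x_{s,a_k^s}^\top.\tag{2}$$

Put $\ell_t=\ln(\det V_t/\lambda^d)$. With its prescribed value $\delta=1/\sqrt n$ substituted, the algorithm reads as follows.

> **Algorithm 1: C³-UCB (Li et al., 2016)**
>
> Start from $\hat\theta_0=0$, $V_0=\lambda I$ and $\beta_0=1$. For $t=1,\dots,n$:
>
> 1. For each arm $a$, let $U_t(a)$ be the index $\hat\theta_{t-1}^\top x_{t,a}+\beta_{t-1}\|x_{t,a}\|_{V_{t-1}^{-1}}$, truncated to $[0,1]$.
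> 2. Play $A_t=\mathcal O_{\mathcal S}(U_t)$ and observe the first $O_t$ weights.
> 3. Compute $\hat\theta_t$, $V_t$ and $\beta_t=R\sqrt{\ell_t+\ln n}+\sqrt\lambda$.

Li et al. treat $U_t$ as a point of $[0,1]^E$ but write out only the truncation at $1$. Section 4.3 shows that their bound also follows without the truncation at $0$.

### 4.2. Results

The bound is expressed through the quantities

$$D=d\ln\Big(1+\frac{C_\gamma n}{\lambda d}\Big),\qquad b=R\sqrt{D+\ln n}+\sqrt\lambda .$$

**Theorem 4.1.** *Let $f$ be monotone and $B$-Lipschitz. For every $n\ge1$, C³-UCB satisfies*

$$R^\alpha(n)\le 2\sqrt2\,B\,b\,\sqrt{\frac{nKD}{p^*}}.\tag{3}$$

In this notation, Theorem 4.3 of Li et al. (2016) is the inequality

$$R^\alpha(n)\le\frac{2\sqrt2\,B\,b}{p^*}\sqrt{nKD}+\alpha\sqrt n.\tag{4}$$

Since $p^*\le1$, Ineq. (3) implies Ineq. (4) for all values of the parameters, constants included.

*Proof (sketch).* Define the *overshoot* and the *width* of an action by

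$$\Delta_t=\big(\|\hat\theta_t-\theta_*\|_{V_t}-\beta_t\big)^+,\qquad \sigma_t(A)=\Big(\sum_{k\le|A|}\gamma_k^2\|x_{t,a_k}\|^2_{V_{t-1}^{-1}}\Big)^{1/2}.\tag{5}$$

After the first round, every sample path satisfies $r_t\le2B\sqrt K\,(b\,\sigma_t(A_t)+\Delta_{t-1})$. A Gaussian integral gives $\mathbb E\Delta_t=O(R/\sqrt n)$. The potential $\ell_t$ never exceeds $D$ and gains at least $\frac23p^*\sigma_t(A_t)^2$ per round in conditional expectation. The Cauchy–Schwarz inequality finishes the argument. All details are in Appendix A. □

### 4.3. Discussions

The following remarks concern the statement of the theorem and are not used in its proof.

*Range of the reward.* The original proof pays for its failure event through $r_t\le\alpha$, which presumes a normalization such as $0\le f\le1$. Theorem 4.1 needs no normalization. It also covers the initialization $\beta_0=1$, under which the first round need not be optimistic.

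*Negative indices.* Suppose that $0\le f\le1$, that indices are not truncated at $0$, and that the oracle may return any action when an index is negative. By Ineq. (7) below, this can happen only if $t\ge2$ and $\Delta_{t-1}>0$. By Ineq. (8) and Markov's inequality, that event has probability at most $1/\sqrt n$. Such rounds therefore add at most $\alpha\sqrt n$ to the regret. Lemma A.1 holds in all other rounds, and Lemmas A.2 and A.3 hold however the actions are chosen. Hence Ineq. (4) follows under this reading too.

*The stopping criterion.* The requirement that stopping does not look ahead is implicit in Li et al. (2016), and Ineq. (4) is false without it. Take $\gamma_1=\gamma_2=\alpha=1$, $\theta_*=(0.6,0.4)$, and Bernoulli arms $1,2,3$ with contexts $(1,0),(0,1),(0,0)$. Let $\mathcal S=\{(3,1),(3,2)\}$ and $f(A,w)=w(a_2)$. Reveal arm $1$ exactly when its weight is $0$, and arm $2$ exactly when its weight is $1$, so that $p^*=0.4$. Then $U_t(2)=1$ for all $t\ge2$, while $U_t(1)<1$ once arm $1$ has been seen $b^2=O(\ln n)$ times. The regret is linear in $n$.

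## 5. Conclusions

The general regret theorem for C³-UCB follows from one pathwise inequality, one Gaussian integral and one telescoping sum. Because the theorem concerns expected regret, the mean overshoot can replace the confidence sequence on which the earlier proof rests. The same argument improves $1/p^*$ to $1/\sqrt{p^*}$. It would be interesting to know whether the analyses of variance-adaptive cascading algorithms can be shortened in the same way.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

Ben Yahmed, A., Abeille, M., Janz, D., and Calauzènes, C. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.

Dani, V., Hayes, T. P., and Kakade, S. M. Stochastic linear optimization under bandit feedback. In *COLT*, 2008.

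de la Peña, V. H., Klass, M. J., and Lai, T. L. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 32, 2004.

Flynn, H., Reeb, D., Kandemir, M., and Peters, J. Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures. In *NeurIPS*, 2023.

Kirschner, J., Krause, A., Meziu, M., and Mutný, M. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.

Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Li, S., Wang, B., Zhang, S., and Chen, W. Contextual combinatorial cascading bandits. In *ICML*, 2016.

Liu, X., Zuo, J., Wang, S., Lui, J. C. S., Hajiesmaili, M., Wierman, A., and Chen, W. Contextual combinatorial bandits with probabilistically triggered arms. In *ICML*, 2023.

Oetomo, B., Perera, M., Borovica-Gajic, R., and Rubinstein, B. I. P. A note on bounding regret of the C²UCB contextual combinatorial bandit. arXiv:1902.07500, 2019.

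Qin, L., Chen, S., and Zhu, X. Contextual combinatorial bandit and its application on diversified online recommendation. In *SDM*, 2014.

Robbins, H. and Siegmund, D. Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics*, 41, 1970.

Russo, D. and Van Roy, B. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39, 2014.

Wang, Q. and Chen, W. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. In *NIPS*, 2017.

## A. Proof of Theorem 4.1

Recall $\Delta_t$ and $\sigma_t(A)$ from Eq. (5). Write $\rho_t=\|\hat\theta_t-\theta_*\|_{V_t}$, $\sigma_t=\sigma_t(A_t)$ and $c=C_\gamma/\lambda\le1$. Since $V_{t-1}\succeq\lambda I$, every action has $\sigma_t(A)^2\le c$. Since $\operatorname{tr}V_t\le\lambda d+C_\gamma n$, the AM–GM inequality for the eigenvalues gives $0\le\ell_t\le D$. In particular $\beta_t\le b$ for $t\ge1$.

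The first lemma involves no probability.

**Lemma A.1.** *On every sample path, $r_1\le B\sqrt{Kc\lambda}$, and for $t\ge2$,*

$$r_t\le2B\sqrt K\,\big(b\,\sigma_t+\sqrt c\,\Delta_{t-1}\big).$$

*Proof.* The oracle guarantees $f(A_t,U_t)\ge\alpha f(A_t^*,U_t)$, so

$$r_t\le\alpha\big[f(A_t^*,w_t)-f(A_t^*,U_t)\big]+\big[f(A_t,U_t)-f(A_t,w_t)\big].$$

By monotonicity, we may replace the weight vector in the first term of each bracket by the coordinatewise maximum of $w_t$ and $U_t$. Writing $A_t^*=(a_k^*)_k$, Lipschitz continuity and $\alpha\le1$ then give

$$r_t\le B\sum_k\gamma_k\big(w_t(a_k^*)-U_t(a_k^*)\big)^++B\sum_k\gamma_k\big(U_t(a_k^t)-w_t(a_k^t)\big)^+.\tag{6}$$

Let $t\ge2$. By Cauchy–Schwarz, $|(\hat\theta_{t-1}-\theta_*)^\top x|\le(\beta_{t-1}+\Delta_{t-1})\|x\|_{V_{t-1}^{-1}}$ for all $x$. Hence, before truncation,

$$-\Delta_{t-1}\|x_{t,a}\|_{V_{t-1}^{-1}}\le U_t(a)-w_t(a)\le(2b+\Delta_{t-1})\|x_{t,a}\|_{V_{t-1}^{-1}}.\tag{7}$$

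Truncation preserves this, because it moves the index toward $w_t(a)$ without passing it. Substitute (7) into (6) and apply Cauchy–Schwarz over $k$:

$$r_t\le B\sqrt K\,\big[\Delta_{t-1}\sigma_t(A_t^*)+(2b+\Delta_{t-1})\sigma_t\big].$$

Both widths are at most $\sqrt c$, which gives the claim.

For $t=1$, put $q=\min\{1,\lambda^{-1/2}\}$. Then $q\|x_{1,a}\|_2\le U_1(a)\le q$ and $0\le w_1(a)\le\|x_{1,a}\|_2$. Thus $w_1-U_1\le1-q$ and $U_1-w_1\le q$, and (6) gives $r_1\le B\sum_{k\le K}\gamma_k\le B\sqrt{KC_\gamma}$. □

The second lemma is the only place where the noise enters.

**Lemma A.2.** *If $n\ge2$ and $1\le t\le n$, then $\mathbb E\Delta_t\le R/(e\sqrt{n\ln n})$.*

*Proof.* If $R=0$, there is no noise, so $\rho_t^2\le J_t(\theta_*)\le\lambda$ and $\Delta_t=0$. Let $R>0$. For a fixed $\theta\in\mathbb R^d$, set

$$M_t(\theta)=\exp\frac{J_t(\theta_*)-J_t(\theta)}{2R^2}=\exp\frac{\rho_t^2-\|\theta-\hat\theta_t\|_{V_t}^2}{2R^2},$$

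where the two expressions agree by Eq. (2). By the first expression, observing arm $a$ at position $k$ of round $s$ multiplies $M(\theta)$ by

$$\exp\frac{2g\eta-g^2}{2R^2},\qquad g=\gamma_k(\theta-\theta_*)^\top x_{s,a},\quad\eta=\gamma_k\big(W_s(a)-w_s(a)\big).$$

Condition on everything that precedes this observation, including the decision to examine position $k$. Then $g$ is fixed, and $\eta$ is $R$-sub-Gaussian by (1), independence and $\gamma_k\le1$. So the factor has conditional mean at most $1$. An unexamined position contributes the factor $1$. The tower rule now gives $\mathbb EM_t(\theta)\le M_0(\theta)$.

By the second expression, $M_t$ is a Gaussian function of $\theta$, and

$$\int_{\mathbb R^d}M_t(\theta)\,d\theta=\Big(\frac{2\pi R^2}{\lambda}\Big)^{d/2}\exp\frac{\rho_t^2-R^2\ell_t}{2R^2}.$$

Integrate $\mathbb EM_t(\theta)\le M_0(\theta)$ over $\theta$, using Tonelli's theorem. Since $\ell_0=0$ and $\rho_0^2\le\lambda$, we obtain

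$$\mathbb E\exp\frac{\rho_t^2-R^2\ell_t-\lambda}{2R^2}\le1.$$

As $\beta_t^2\ge R^2\ell_t+\lambda+R^2\ln n$, it follows that

$$\mathbb E\,e^{Y}\le\frac1{\sqrt n},\qquad\text{where } Y=\frac{\rho_t^2-\beta_t^2}{2R^2}.\tag{8}$$

Finally, use $(\rho_t-\beta_t)^2\ge0$, then $Y\le e^{Y-1}$ and $\beta_t\ge R\sqrt{\ln n}$:

$$\rho_t-\beta_t\le\frac{\rho_t^2-\beta_t^2}{2\beta_t}=\frac{R^2Y}{\beta_t}\le\frac{R\,e^{Y-1}}{\sqrt{\ln n}}.$$

The right side is positive, so it also bounds $\Delta_t$. Take expectations and apply (8). □

The third lemma accounts for the partial feedback.

**Lemma A.3.** $\displaystyle\mathbb E\sum_{t=1}^n\sigma_t^2\le\frac{3D}{2p^*}$.

*Proof.* The matrix $P=V_{t-1}^{-1/2}(V_t-V_{t-1})V_{t-1}^{-1/2}$ has eigenvalues $\mu_i\ge0$, so

$$\ell_t-\ell_{t-1}=\ln\prod_i(1+\mu_i)\ge\ln(1+\operatorname{tr}P)\ge0.$$

Given $\mathcal H_t$, the number $\sigma_t^2\in[0,1]$ is fixed. With probability at least $p^*$ the whole list is observed, and then $\operatorname{tr}P=\sigma_t^2$. By concavity, $\ln(1+u)\ge u\ln2\ge\frac23u$ on $[0,1]$. Hence $\mathbb E[\ell_t-\ell_{t-1}\mid\mathcal H_t]\ge\frac23p^*\sigma_t^2$. Take expectations, sum over $t$, and use $\ell_n\le D$. □

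*Proof of Theorem 4.1.* Two applications of Bernoulli's inequality give $D\ge\ln(1+cn)\ge c\ln(1+n)$. For $n=1$ this yields $c\le2D$, and the theorem follows from the bound on $r_1$ and $\sqrt\lambda\le b$.

Let $n\ge2$, so that $c\le D\le D/p^*$. By Cauchy–Schwarz and Lemma A.3, $\mathbb E\sum_{t=2}^n\sigma_t\le\sqrt{3(n-1)D/(2p^*)}$. Summing Lemma A.1 over $t$ and applying Lemma A.2, we get

$$R^\alpha(n)\le B\sqrt{\frac{KD}{p^*}}\left[b\sqrt{6(n-1)}+\sqrt\lambda+\frac{2(n-1)R}{e\sqrt{n\ln n}}\right].$$

It remains to collect constants. Put $h=\sqrt n/e+1/\sqrt n$, so that $h\ge2/\sqrt e>1$. Since $2(n-1)\le(n+1)\ln n$, the last two terms in the bracket sum to at most $h(\sqrt\lambda+R\sqrt{\ln n})\le hb$. Also $\sqrt{6(n-1)}\le\sqrt{6n}-1/\sqrt n$, as squaring shows. The bracket is therefore at most $(\sqrt6+1/e)\,b\sqrt n$. Since $\sqrt6+1/e<2.82<2\sqrt2$, this proves Ineq. (3). □
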